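# Tight Smoothed Regret Bounds for Time-Varying Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized bandits model the optimization of an unknown smooth function from noisy queries, and in many applications this function changes over time. For the Matérn kernel, the known lower bounds under a variation budget $\Delta$ become nearly linear in the horizon $T$ as the dimension grows. In this paper, we ask how much of this difficulty remains when a single unobserved Gaussian process sample, scaled by $\rho$, is added to every function in the sequence. This leaves the variation unchanged, yet for any fixed $\rho>0$ it removes the dimension from the regret exponents.

If the adversary sees the sample before choosing the sequence, the optimal regret is $\sqrt T+\Delta^{1/3}T^{2/3}$ for every smoothness $\nu$ and dimension $d$. Under $\ell_\infty$-norm variation we find the optimal regret for every $\rho$: the problem behaves like a bandit with $\rho^{-2-d/\nu}$ arms until the worst-case bound is reached. If the adversary does not see the sample and $\nu>2$, the optimal regret falls to $\sqrt T+\Delta^{2/5}T^{3/5}$ under RKHS norm variation. Under $\ell_\infty$-norm variation it has a strictly worse exponent, which we determine. All bounds are tight up to factors $T^{o(1)}$, and one algorithm attains them without knowing the budget, the norm, or the type of adversary.

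## 1 Introduction

Many tuning and control tasks require maximizing an unknown function from noisy evaluations while the function itself changes. In the kernelized bandit formulation, the objective $f_t$ at round $t$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of a kernel $k$. The sequence either changes at most $L-1$ times, or obeys a budget

$$\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_\dagger\le\Delta, \tag{1}$$

measured in the $\ell_\infty$-norm ($\dagger=\infty$) or the RKHS norm ($\dagger=k$). The learner is compared with the maximizer of $f_t$ in every round. We work with the Matérn kernel of smoothness $\nu$ on $[0,1]^d$.

**Existing Bounds.** Cai and Scarlett (2025) proved the lower bounds in the first row of Table 1. Iwazaki and Takeno (2025) independently obtained the $\ell_\infty$ bound and matched it when $\Delta$ is known. In all three columns, the exponent of $T$ tends to one as $d$ grows. Cai and Scarlett also asked whether the two norms ever give different rates, and whether $\Delta^{1/3}T^{2/3}$ can be attained for finite $\nu$.

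These lower bounds use functions that are flat apart from one hidden bump. On such a function, polynomially many regions are almost exactly tied. This leaves a basic question unanswered. Is tracking a drifting optimum in several dimensions hard in itself, or only on landscapes with this much degeneracy?

**Contributions.** We answer the question by a smoothed analysis. The adversary chooses any sequence $h_1,\dots,h_T$ allowed by Cai and Scarlett, and the learner faces

$$f_t=h_t+\rho g,\qquad g\sim{\rm GP}(0,k). \tag{2}$$

The sample $g$ is drawn once and is hidden from the learner. It cancels in (1), so the drift remains fully adversarial. An *informed* adversary sees all of $g$ before choosing the sequence, and may try to cancel it. A *blind* adversary does not see $g$. Our results are as follows.

- For fixed $\rho>0$, the optimal exponents against an informed adversary are those of a two-armed bandit, for all $\nu$ and $d$.
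- For switches and for $\ell_\infty$ variation, we find the optimal regret against an informed adversary for all $\rho\in[0,1]$. This gives the whole transition to the worst case $\rho=0$.
- Against a blind adversary, the regret drops below $\Delta^{1/3}T^{2/3}$, and the two norms have different optimal exponents for every $\nu>2$ and every $d$.
- One algorithm attains all of these rates without knowing $L$, $\Delta$ or $\dagger$.

| | $L$ switches | $\ell_\infty$ variation | RKHS variation |
|---|---|---|---|
| Lower bound for $\rho=0$ (existing) | $L^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}$ | $\Delta^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}$ | $\Delta^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+\Delta^{\frac13}T^{\frac23}$ |
| Informed, $\nu>0$ (ours, tight) | $\sqrt{LT}$ | $\Delta^{\frac13}T^{\frac23}$ | $\Delta^{\frac13}T^{\frac23}$ |
| Blind, $\nu>2$ (ours, tight) | $\sqrt{LT}$ | $\Delta^{\frac{4\nu-2}{10\nu-3}}T^{\frac{6\nu-1}{10\nu-3}}$ | $\Delta^{\frac25}T^{\frac35}$ |

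*Table 1: The last two rows hold for any fixed $\rho>0$ and any $d$. They omit an additive $\sqrt T$ and factors $T^{o(1)}$.*

## 2 Related Work

**Worst-Case Kernelized Bandits.** The stationary lower bound is due to Scarlett et al. (2017). For time-varying functions, Hong et al. (2023) obtain $\widetilde O(\gamma_T^{1/3}\Delta^{1/3}T^{2/3})$ without knowing $\Delta$, where $\gamma_T$ is the maximum information gain. Iwazaki (2026) and Zhang et al. (2026) give near-optimal bounds for adversarial sequences against a fixed comparator. For the Matérn kernel, the exponents in all of these results deteriorate with $d$.

**Bayesian Models.** For a stationary Gaussian process (GP) sample, regret near $\sqrt T$ is known under smoothness conditions (Scarlett, 2018; Iwazaki, 2025), including for Matérn kernels with $\nu>2$ (arXiv:2612.11358). These analyses use a non-degenerate maximum, which an informed adversary can destroy. In the time-varying model of Bogunovic et al. (2016), recently revisited by Mandl and Kekkonen (2026), the drift is itself a GP with a known law. Here the drift is arbitrary.

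**Other Non-Stationary Bandits.** With $K$ arms, the optimal rate is $(K\Delta)^{1/3}T^{2/3}$ (Besbes et al., 2014). We take the idea of randomly scheduled tests at many scales from Auer et al. (2019) and Wei and Luo (2021). The idea of reacting only to changes in gaps appears in Suk and Kpotufe (2022) and, for Lipschitz bandits, in Nguyen et al. (2025). Jia et al. (2023) obtain a $T^{3/5}$ rate from second-order smoothness in time, which we do not assume. The same exponent appears in a path-length lower bound for bandit convex optimization (Liu et al., 2025).

**Smoothed Analysis and Other Tools.** The blind model follows Spielman and Teng (2004), and the informed model is a semi-random model in the spirit of Blum and Spencer (1995). Breaking ties by independent noise goes back to the isolation lemma (Mulmuley et al., 1987). The Hessian of a Gaussian-smoothed maximum is a standard tool in online learning (Abernethy et al., 2014). Our algorithm also uses covering numbers of near-optimal sets (Kleinberg et al., 2008), local polynomials (Liu et al., 2021), and barycentric spanners (Awerbuch and Kleinberg, 2008).

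## 3 Problem Setup

Let $D=[0,1]^d$. Let $k$ be the Matérn kernel with smoothness $\nu>0$, length-scale $\ell$ and $k(x,x)=1$, so that $\|h\|_\infty\le\|h\|_k$. Let $g$ be a centered GP on $D$ with covariance $k$ and continuous paths, and let $\rho\in[0,1]$.

Before the first round, the adversary picks $h_1,\dots,h_T$ with $\|h_t\|_k\le B$, possibly at random. The choice may depend on $g$ if the adversary is informed, and is independent of $g$ if it is blind. The sequence either changes at most $L-1$ times, with $1\le L\le T$, or satisfies (1), with $0<\Delta\le T$.

In round $t$, the learner picks $\mathbf x_t\in D$ and observes $y_t=f_t(\mathbf x_t)+\varepsilon_t$. Here $f_t$ is given by (2), and the $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in D}f_t(x)-f_t(\mathbf x_t)\Big).$$

We write $\mathcal R_{\rm inf}$ and $\mathcal R_{\rm bl}$ for the minimax value of $\mathbb E[R_T]$ against informed and blind adversaries. The expectation includes $g$. Clearly $\mathcal R_{\rm bl}\le\mathcal R_{\rm inf}$, and at $\rho=0$ both equal the worst-case minimax regret. For $\rho>0$, the functions $f_t$ almost surely lie outside the RKHS, although their differences lie inside it.

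The positive parameters $(d,\nu,\ell,B,\sigma)$ are fixed. The quantities $L$, $\Delta$ and $\rho$ may depend on $T$ unless stated otherwise. The symbols $O^*$, $\Omega^*$ and $\Theta^*$ hide constant powers of

$$\Lambda=\exp\big((\log T)^{2/3}\big)=T^{o(1)}.$$

## 4 Main Results

We state the theorems in Section 4.1, compare them with the worst case in Section 4.2, and outline the proofs in Section 4.3. Complete proofs are in the appendix.

### 4.1 Theorem Statements

The perturbation enters through an effective number of arms,

$$K=\rho^{-2-d/\nu}\in[1,\infty]. \tag{3}$$

**Theorem 1 (Limited Number of Changes).** *Suppose that the sequence changes at most $L-1$ times.*

*(i) For all $\nu>0$, uniformly in $\rho\in[0,1]$,*

$$\mathcal R_{\rm inf}=\Theta^*\Big(\min\Big\{\sqrt{KLT},\;L^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\Big\}\Big).$$

*(ii) If $\rho>0$ is fixed and $\nu>2$, then $\mathcal R_{\rm bl}=\Theta^*(\sqrt{LT})$.*

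**Theorem 2 (Limited $\ell_\infty$-Norm Variation).** *Suppose that (1) holds with $\dagger=\infty$.*

*(i) For all $\nu>0$, uniformly in $\rho\in[0,1]$,*

$$\mathcal R_{\rm inf}=\Theta^*\Big(\min\Big\{\sqrt{KT},\,T^{\frac{\nu+d}{2\nu+d}}\Big\}+\min\Big\{(K\Delta)^{\frac13}T^{\frac23},\,\Delta^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}\Big\}\Big).$$

*(ii) If $\rho>0$ is fixed and $\nu>2$, then*

$$\mathcal R_{\rm bl}=\Theta^*\Big(\sqrt T+\Delta^{\frac{4\nu-2}{10\nu-3}}T^{\frac{6\nu-1}{10\nu-3}}\Big).$$

**Theorem 3 (Limited RKHS Norm Variation).** *Suppose that (1) holds with $\dagger=k$ and that $\rho>0$ is fixed.*

*(i) For all $\nu>0$, $\mathcal R_{\rm inf}=\Theta^*\big(\sqrt T+\Delta^{1/3}T^{2/3}\big)$.*

*(ii) For all $\nu>0$, $\mathcal R_{\rm bl}=O^*\big(\sqrt T+\Delta^{2/5}T^{3/5}\big)$. If $\nu>2$, then also $\mathcal R_{\rm bl}=\Omega\big(\sqrt T+\Delta^{2/5}T^{3/5}\big)$.*

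Every upper bound above is attained by the algorithm in Appendix B.2, whose only inputs are $T$, $\nu$, $d$ and $K$.

### 4.2 Comparisons to Worst-Case Bounds

- **When the worst case survives.** By Theorem 1, the switching lower bound of Cai and Scarlett remains valid against an informed adversary, up to $T^{o(1)}$, as long as $\rho\le(L/T)^{\nu d/(2\nu+d)^2}$. It fails by a polynomial factor once $\rho$ is polynomially larger. For the drift term in Theorem 2, the threshold is $(\Delta/T)^{\nu d/((2\nu+d)(3\nu+d))}$.

- **Size of the improvement.** Take $\nu=5/2$, $d=10$ and $\Delta=1$. The worst-case lower bounds are $T^{6/7}$ for $\dagger=\infty$ and $T^{5/6}$ for $\dagger=k$. For fixed $\rho>0$, both become $T^{2/3}$ against an informed adversary. Against a blind one they become $T^{7/11}$ and $T^{3/5}$.

- **The choice of norm.** Both questions of Cai and Scarlett have positive answers after smoothing. The rate $\Delta^{1/3}T^{2/3}$ is optimal at every finite $\nu$ against an informed adversary. Against a blind adversary with $\nu>2$, the drift terms for the two norms differ by the factor $(T/\Delta)^{4/(50\nu-15)}$.

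Two limitations should be kept in mind. Only the exponents are free of $d$, as $K$ and the hidden factors still depend on it. Also, Theorem 3 concerns fixed $\rho>0$, so it does not settle the original questions at $\rho=0$.

### 4.3 Outline of Proofs

**Near-Optimal Sets.** The main step shows that no function in the RKHS ball can flatten $\rho g$ over a large region. With high probability, *simultaneously for all $h$ in the ball*, the points within $u$ of the maximum of $h+\rho g$ lie in $O^*(K)$ cubes of side about $u^{1/\nu}$.

A union bound over the ball is too costly, since its metric entropy is polynomial in $1/u$. However, at each scale $h$ is essentially a polynomial on all but about $\rho^{-2}$ cubes, and polynomials have logarithmic entropy. On these cubes, the fine-scale randomness of $g$ breaks all but logarithmically many ties. We iterate this over about $\sqrt{\log T}$ scales.

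**Upper Bounds.** The algorithm mostly plays one point, the champion, and launches random tests that look for a better one. It pays for drift only when the suboptimality gaps change by more than a constant factor.

A drift of size $a$ costs at most $2a$ per round in this sense. The cost is also bounded by a second difference of the maximum value. If the drift is independent of $g$, averaging over $g$ reduces the cost to $O(a^2)$ when $a$ is the RKHS norm, and to $O(a^{(4\nu-2)/(2\nu+1)})$ when $a$ is the $\ell_\infty$-norm.

**Lower Bounds.** An informed adversary can tie two peaks exactly. For small $\rho$, it can also cancel $\rho g$ on a plateau that has room for about $K$ hidden bumps. A blind adversary instead moves the peak with a small ripple, and hides the sign of the ripple with a random offset. Under $\ell_\infty$ variation the ripple is placed along an edge of the cube, which is why the exponent does not involve $d$.

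## 5 Open Problems

(i) *What is the optimal regret against a blind adversary when $\nu\le2$?* Our lower bounds need a quadratic peak, and rougher samples may be easier to track.

(ii) *What is the optimal dependence on $\rho$ in the blind model and in Theorem 3?* Our upper bounds are polynomial in $1/\rho$, but we have no matching lower bounds there.

(iii) *Can the $T^{o(1)}$ factor be made polylogarithmic?* It arises from the iteration over scales in Lemma 1.

## 6 Conclusion

We have determined the optimal regret exponents of time-varying Matérn bandits under a single static Gaussian perturbation, for all $\nu$ against an informed adversary and for $\nu>2$ against a blind one. The dimension-dependent exponents of the worst-case theory rely on large flat regions, which the adversary cannot create under a perturbation of any fixed size. When the drift is independent of the perturbation, the regret is lower still and depends on the norm used in the budget.

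# Appendix

## A Notation and Standard Facts

The letters $C$ and $c$ denote positive constants that depend on $(d,\nu,\ell,B,\sigma)$. They depend on $\rho$ only where $\rho$ is declared fixed. We assume throughout that $T$ is sufficiently large, and use that $\Lambda$ eventually exceeds every fixed power of $\log T$.

**Rates.** Define

$$N(u)=\min\{K,u^{-d/\nu}\},\qquad \eta(\tau)=\min\big\{\sqrt{K/\tau},\,\tau^{-\frac{\nu}{2\nu+d}}\big\},\qquad U(S)=T\eta(T/S).$$

Thus $U(L)$ is the rate in Theorem 1(i). The function $U(S)$ is increasing, $U(S)/S$ is decreasing, and $U(1)\ge\sqrt T$. Checking the two cases of the minimum shows that

$$u=\eta(\tau)\text{ is the unique solution of }N(u)=\tau u^2. \tag{4}$$

**Cubes.** A *dyadic* number is one of $1,\frac12,\frac14,\dots$. For dyadic $w$, let $\mathcal Q_w$ be the partition of $D$ into cubes of side $w$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and has support in $(-1,2)$. For $Q=z+[0,w]^d$, put $\chi_Q(x)=\prod_i\chi((x_i-z_i)/w)$. Color the cubes of $\mathcal Q_w$ by their integer coordinates modulo 3. There are at most $3^d$ colors, and the functions $\chi_Q$ of one color have disjoint supports.

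We use four standard facts. Put $s=\nu+d/2$.

**(F1) Norms.** The RKHS is the Sobolev space $H^s(D)$, with an equivalent norm (see Kanagawa et al., 2018). In particular, it contains all smooth functions. By the interpolation inequality between $L^2$ and $H^{\lceil s\rceil}$, for $w\le1$,

$$\|\partial^\beta\psi\|_{L^2(D)}\le Aw^{-|\beta|}\ \text{ for all }|\beta|\le\lceil s\rceil\quad\Longrightarrow\quad\|\psi\|_k\le CAw^{-s}. \tag{5}$$

For a sum over cubes of one color in $\mathcal Q_w$, this gives

$$\Big\|\sum_Qa_Q\chi_Q\Big\|_k^2\le Cw^{-2\nu}\sum_Qa_Q^2. \tag{6}$$

**(F2) Local polynomials.** Let $\mathcal P$ be the space of polynomials of degree less than $s$, and let $P=\dim\mathcal P$. Let $\Pi_Q$ denote interpolation in $\mathcal P$ at a fixed unisolvent set of points, rescaled to $Q\in\mathcal Q_w$. On $Q$, we have $|\Pi_Qh|+w|\nabla\Pi_Qh|\le C\|h\|_\infty$. There are also numbers $e_Q(h)\ge0$ with

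$$\sup_Q|h-\Pi_Qh|\le w^\nu e_Q(h),\qquad\sum_{Q\in\mathcal Q_w}e_Q(h)^2\le C\|h\|_k^2. \tag{7}$$

If $\nu>1$, then in addition $\sup_Q|\nabla(h-\Pi_Qh)|\le w^{\nu-1}e_Q(h)$.

To see this, take $e_Q(h)$ to be a constant times the $H^s(Q)$ seminorm. Apply the Bramble–Hilbert lemma (Dupont and Scott, 1980, which covers fractional $s$) and Sobolev embedding on the unit cube, and then rescale. The squared seminorms over disjoint cubes sum to at most the squared seminorm over $D$.

**(F3) Sample paths.** With $\nu_0=\min\{\nu,1\}/2$, the Hölder norms satisfy $\|h\|_{C^{\nu_0}}\le C\|h\|_k$ and $\mathbb E\|g\|_{C^{\nu_0}}^2<\infty$. If $\nu>2$, then $g\in C^2(D)$ almost surely.

The support of a centered Gaussian measure on a separable Banach space is the closure of its RKHS (van der Vaart and van Zanten, 2008). Hence $g$ lies in any given $\ell_\infty$-neighborhood of a polynomial with positive probability. If $\nu>2$, the same holds for $C^2$-neighborhoods.

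**(F4) Splitting.** Suppose that $\|\sum_ia_i\psi_i\|_k^2\le\sum_ia_i^2$ for all $(a_i)$. Then, on any finite set, $g$ has the law of $g'+\sum_i\xi_i\psi_i$, where the $\xi_i$ are independent standard normal variables that are independent of $g'$.

Indeed, duality gives $\sum_i\langle v,\psi_i\rangle_k^2\le\|v\|_k^2$ for all $v$. So $k(x,x')-\sum_i\psi_i(x)\psi_i(x')$ is positive semidefinite, and serves as the covariance of $g'$.

## B Tools for Proving the Upper Bounds

### B.1 Near-Optimal Sets

Let $X$ be the set of centers of the cubes in $\mathcal Q_{w_X}$, where $w_X$ is the largest dyadic number with $w_X^{\nu_0}\le1/T$. Then $|X|\le T^C$. Define the gaps

$$G_t(x)=\max_Xf_t-f_t(x),\qquad x\in X.$$

Call the sequence $(f_t)$ *regular* if the following hold for all $t$ and all dyadic $w$ with $w^\nu\ge1/T$.

- **(R1)** $|f_t|\le\log T$ on $X$.
- **(R2)** For each $Q\in\mathcal Q_w$, some $p\in\mathcal P$ satisfies $|f_t-p|\le w^\nu\log T$ on $X\cap Q$.
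- **(R3)** The set $\{G_t\le w^\nu\}$ meets at most $\sqrt\Lambda\,K$ cubes of $\mathcal Q_w$.

**Lemma 1.** *With probability at least $1-T^{-2}$ over $g$, every sequence $f_t=h_t+\rho g$ with $\|h_t\|_k\le B$ is regular.*

*Proof.* For $x\in Q\in\mathcal Q_w$, the variable $g(x)-\Pi_Qg(x)$ is centered Gaussian. Its standard deviation is $\sup_{\|h\|_k\le1}|h(x)-\Pi_Qh(x)|\le Cw^\nu$. By a union bound, with probability at least $1-T^{-3}$, we have

$$|g|\le C\sqrt{\log T},\qquad|g-\Pi_Qg|\le Cw^\nu\sqrt{\log T}$$

at all relevant grid points and scales. Together with (7), this gives (R1) and (R2).

If $K\ge T^{d/\nu}$, then (R3) is trivial. So assume $K<T^{d/\nu}$, which implies $1/\rho\le T^{d/\nu}$. Let $\lambda$ be the smallest power of two that is at least $e^{\sqrt{\log T}}$. By (6), there is a constant $c_0\le1$ such that, for each dyadic $r$, the functions $c_0r^\nu\chi_{Q'}$ of one color in $\mathcal Q_r$ satisfy the hypothesis of (F4). Put $\delta=c_0\lambda^{-d}/9$.

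*Step 1: Polynomials create few ties.* We claim that the following holds with probability at least $1-T^{-3}$. Take any dyadic $r\le1/\lambda$ with $r^\nu\ge1/T$, any $Q\in\mathcal Q_{\lambda r}$, and any $p\in\mathcal P$ with $\sup_Q|p|\le T^{1+d/\nu}$. Then at most $n_0=C\log T$ subcubes $Q'\in\mathcal Q_r$ of $Q$ satisfy

$$\Big|\max_{X\cap Q'}(g+p)\Big|\le2\delta r^\nu. \tag{8}$$

First fix $r$, $Q$, $p$ and a color. By (F4), jointly over the subcubes of that color, we can write

$$\max_{X\cap Q'}(g+p)=c_0r^\nu\xi_{Q'}+\max_{X\cap Q'}(g'+p).$$

Consider the events (8) with $3\delta$ in place of $2\delta$. Given $g'$, they are independent, and each has probability at most $3\delta/c_0=\lambda^{-d}/3$. There are at most $\lambda^d$ of them, so the probability that $n$ or more occur is at most $3^{-n}$.

Since $\delta r^\nu\ge T^{-2}$, the allowed polynomials have a $\delta r^\nu$-net of size $T^C$ in the supremum norm on $Q$. Take a union bound over this net and over colors, cubes and scales. Choosing $n$ to be a large multiple of $\log T$ proves the claim.

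*Step 2: A recursion over scales.* The rest of the proof is deterministic on the two events above. Fix any $h$ with $\|h\|_k\le B$ and any admissible $w$. Put

$$v=h/\rho,\qquad F=g+v,\qquad A=\{x\in X:F(x)\ge\max_XF-w^\nu/\rho\}.$$

Thus $A$ is the set in (R3). Let $n(r)$ be the number of cubes of $\mathcal Q_r$ that meet $A$.

Suppose that $r\le1/\lambda$ and $\delta r^\nu\ge w^\nu/\rho$. Call $Q\in\mathcal Q_{\lambda r}$ *rough* if $\sup_Q|v-\Pi_Qv|>\delta r^\nu$. A rough cube has $e_Q(v)>\delta\lambda^{-\nu}$. By (7), there are at most $C\lambda^{2\nu}\delta^{-2}\rho^{-2}$ rough cubes, and each has $\lambda^d$ subcubes.

If $Q$ is not rough, let $p=\Pi_Qv-\max_XF$. Then $\sup_Q|p|\le C/\rho+C\sqrt{\log T}\le T^{1+d/\nu}$. Every subcube of $Q$ that meets $A$ satisfies (8), so there are at most $n_0$ such subcubes. Hence

$$n(r)\le n_0\,n(\lambda r)+\lambda^C\rho^{-2}. \tag{9}$$

*Step 3: Iteration.* Let $r_*$ be the smallest $r\in\{\lambda^{-1},\lambda^{-2},\dots\}$ with $\delta r^\nu\ge w^\nu/\rho$, and let $r_*=1$ if there is none. Then

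$$1\le r_*/w\le\lambda(\delta\rho)^{-1/\nu}.$$

Starting from $n(1)=1$, we reach $r_*$ after $O(\sqrt{\log T})$ applications of (9). Therefore

$$n(w)\le(r_*/w)^d\,n(r_*)\le n_0^{O(\sqrt{\log T})}\lambda^C\rho^{-2-d/\nu}=e^{O(\sqrt{\log T}\,\log\log T)}K\le\sqrt\Lambda\,K.\qquad\blacksquare$$

### B.2 The Algorithm

Let $J=\lceil\frac12\log_2T\rceil$. For $1\le i\le j\le J$, define

$$u_j=2^{-j},\qquad m_j=\Big\lceil\frac{\Lambda^3N(u_j)}{u_j^2}\Big\rceil,\qquad b_j=m_ju_j,\qquad q_{ij}=\frac{\Lambda}{m_ju_i^2}.$$

Let $w_i$ be the largest dyadic number with $w_i^\nu\le u_i/\log^2T$. Since $N$ is non-increasing,

$$\Lambda N(u_i)\,q_{ij}\le1/\Lambda,\qquad\Lambda N(u_i)\,q_{ij}\,m_ju_i\le b_j/\Lambda. \tag{10}$$

The algorithm keeps a *champion* $x_{\rm c}\in X$, initially arbitrary, and a counter $\kappa$, initially one.

**Schedule.** For each level $j$, split the horizon into consecutive *blocks* of $jm_j$ rounds, leaving a shorter remainder at the end. At the start of each block, launch a level-$j$ test with probability

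$$\pi_j(\kappa)=\min\{1,\;b_j\kappa/U(\kappa)\}.$$

**Sampling.** Each running test requests probability mass on certain points, as described below. The distribution $p_t$ is the sum of these requests, with all remaining mass placed on $x_{\rm c}$. Draw $\mathbf x_t\sim p_t$. Wherever $p_t(x)>0$, put

$$\hat y_t(x)=y_t\mathbf 1\{\mathbf x_t=x\}/p_t(x).$$

**A level-$j$ test.** Set $A_0=X$ and run phases $i=1,\dots,j$, each lasting $m_j$ rounds.

1. For each $Q\in\mathcal Q_{w_i}$ that meets $A_{i-1}$, choose at most $P$ *nodes* $z\in A_{i-1}\cap Q$ and weights $a_z(x)\in[-1,1]$ such that
$$p(x)=\sum_za_z(x)p(z)\qquad\text{for all }p\in\mathcal P,\ x\in A_{i-1}\cap Q.$$
If there are more than $\Lambda N(u_i)$ nodes in total, stop the test.

2. In each round of the phase, request mass $q_{ij}$ on each node. Add $q_{ij}\sum_z(\hat y_t(x_{\rm c})-\hat y_t(z))$ to a running total $\widehat W$, which is zero when the test starts. Stop the test if $\widehat W>b_j$.

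3. At the end of the phase, let $\bar y$ be the phase average of $\hat y_t$. For $x\in A_{i-1}$, put $\hat f(x)=\sum_za_z(x)\bar y(z)$, using the nodes in the cube of $x$. Let $\hat x$ maximize $\hat f$, and set
$$A_i=\{x\in A_{i-1}:\hat f(x)\ge\hat f(\hat x)-3u_i\}.$$

After phase $j$, if $\hat f(\hat x)-\bar y(x_{\rm c})>45u_j$, the test makes a *replacement*. It sets $x_{\rm c}=\hat x$, increases $\kappa$ by one, and stops all other tests. Tests that end in the same round are processed in order of level.

The nodes in Step 1 exist. Among the monomial vectors of the points in $A_{i-1}\cap Q$, choose a basis of their span with the largest absolute determinant, and apply Cramer's rule. By (10), the tests request total mass at most $J/\Lambda\le1/2$. So $p_t$ is well defined, and $p_t(x_{\rm c})\ge1/2\ge q_{ij}$.

### B.3 Regret in Terms of Relative Drift

Fix a regular sequence and a partition of $\{1,\dots,T\}$ into $S$ *intervals*. The algorithm does not know this partition. Let $t^\circ$ be the first round of the interval containing $t$, and call $G_{t^\circ}$ the *reference gap* of that interval. Define the relative drift by

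$$\zeta_t=\max_{x\in X}\Big(|G_t(x)-G_{t^\circ}(x)|-\tfrac12G_{t^\circ}(x)\Big)\ge0,\qquad Z=\sum_{t=1}^T\zeta_t.$$

A level-$j$ block $I$ is *crossing* if it meets more than one interval. Otherwise, it is *clean* if $\sum_{t\in I}\zeta_t\le b_j$, and *dirty* if not.

The *cost* $W$ of a test is defined like $\widehat W$, with $f_t$ in place of $\hat y_t$. If $x_{{\rm c},t}$ is the champion in round $t$, then

$$\mathbb E\sum_tG_t(\mathbf x_t)=\mathbb E\sum_tG_t(x_{{\rm c},t})+\mathbb E\sum_{\rm tests}W. \tag{11}$$

**Lemma 2.** *On an event $\mathcal E$ of probability at least $1-T^{-3}$, the following hold.*

*(a) Every level-$j$ test has $W\le2b_j$.*

*(b) Consider a test in a clean level-$j$ block with reference gap $G$. It runs to the end unless another test makes a replacement. If it makes a replacement, then $G(x_{\rm c})\ge28u_j$ and $G(\hat x)\le G(x_{\rm c})/2$. If it runs to the end and $G(x_{\rm c})\ge100u_j$, then it makes a replacement.*

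*Proof.* Let $\mathcal E$ be the event that

$$\Big|\sum_{t\in I}\big(\hat y_t(x)-f_t(x)\big)\Big|\le\frac{m_ju_i}{2P} \tag{12}$$

for all $x\in X$, all $i\le j$, and all sets $I$ of at most $m_j$ consecutive rounds on which $p_t(x)\ge q_{ij}$.

To bound its probability, replace $\varepsilon_t$ by $\varepsilon_t\mathbf 1\{|\varepsilon_t|\le\log T\}$. This preserves the mean, and changes nothing except with probability $o(T^{-3})$. The martingale differences

$$\mathbf 1\{p_t(x)\ge q_{ij}\}\big(\hat y_t(x)-f_t(x)\big)$$

then have size at most $C\log T/q_{ij}$ and conditional variance at most $C\log^2T/q_{ij}$. Since $q_{ij}m_ju_i^2=\Lambda$, Freedman's inequality bounds each failure probability by $2\exp(-c\Lambda/\log^2T)$. A union bound over $T^C$ choices gives $\mathbb P(\mathcal E)\ge1-T^{-3}$. We work on $\mathcal E$ from now on.

(a) By (10) and (12), $|\widehat W-W|\le Jb_j/\Lambda$ throughout the test. Before its last round we have $\widehat W\le b_j$, and one round adds at most $2\log T/\Lambda$ to $W$. Hence $W\le2b_j$.

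(b) Let $\bar f$ and $\bar G$ be the averages of $f_t$ and $G_t$ over phase $i$. Then $\bar G\ge0$, and $\bar G+\bar f$ is constant. Because the block is clean,

$$\tfrac12G-u_i\le\bar G\le\tfrac32G+u_i. \tag{13}$$

By (R2), the function $\bar f$ is within $u_i/\log T$ of a polynomial on each cube. So if phase $i$ is completed, (12) gives

$$|\hat f-\bar f|\le\frac{(1+P)u_i}{\log T}+\frac{u_i}2\le u_i\ \text{ on }A_{i-1},\qquad|\bar y(x_{\rm c})-\bar f(x_{\rm c})|\le u_i. \tag{14}$$

Fix $x^\circ$ with $G(x^\circ)=0$, so that $\bar G(x^\circ)\le u_i$. Suppose inductively that $x^\circ\in A_{i-1}$. Then

$$\hat f(\hat x)-\hat f(x^\circ)\le\bar G(x^\circ)+2u_i\le3u_i,$$

so $x^\circ\in A_i$. Also, every $x\in A_i$ has $\bar G(x)\le\bar G(x^\circ)+5u_i\le6u_i$, and hence $G(x)\le14u_i$ by (13). Using (R1) for $i=1$, we conclude that

$$A_{i-1}\subseteq\{G\le4u_i\log T\}$$

in every phase that starts.

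We now check that neither stopping rule applies. Let $w$ be the smallest dyadic number with $w^\nu\ge4u_i\log T$, or $w=1$ if there is none. By (R3), the set $A_{i-1}$ meets at most

$$\min\big\{\sqrt\Lambda K(w/w_i)^d,\;w_i^{-d}\big\}\le\sqrt\Lambda\,(\log T)^CN(u_i)$$

cubes of $\mathcal Q_{w_i}$. So the limit on the number of nodes is respected.

Next, each node satisfies $f_t(x_{\rm c})-f_t(z)\le G_t(z)\le6u_i\log T+\zeta_t$. By (10), $W\le(6J\log T+1)b_j/\Lambda$ at all times. So $\widehat W$ never exceeds $b_j$.

Finally, consider phase $j$. If the test makes a replacement, then $\bar G(x_{\rm c})\ge43u_j$ by (14). Hence $G(x_{\rm c})\ge28u_j$ by (13), while $G(\hat x)\le14u_j$. Conversely, if $G(x_{\rm c})\ge100u_j$, then $\bar G(x_{\rm c})\ge49u_j$, and

$$\hat f(\hat x)-\bar y(x_{\rm c})\ge\bar G(x_{\rm c})-\bar G(x^\circ)-2u_j\ge46u_j.\qquad\blacksquare$$

**Lemma 3.** *For every regular sequence and every partition into $S$ intervals,*

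$$\mathbb E\sum_tG_t(\mathbf x_t)\le\Lambda^4\big(U(S)+Z\big).$$

*Proof.* Let $\kappa\le T$ now denote the final value of the counter, and let $\kappa_I$ be its value at the start of block $I$. Every random sum below is $O(T^3)$, so the complement of $\mathcal E$ contributes $O(1)$ to its expectation.

We first note that for $1\le n\le T$,

$$\min\{Tu_j,\,nb_j\}\le2\Lambda^3U(n),\qquad Tu_j\pi_j(n)\le2\Lambda^3U(n). \tag{15}$$

Put $u=\eta(T/n)$, so that $U(n)=Tu$. Both claims are immediate if $u_j\le u$. Otherwise, (4) gives $nb_ju_j\le2\Lambda^3nN(u)=2\Lambda^3Tu^2$, which implies both.

*Step 1: The number of replacements.* Consider a run of consecutive replacements, all made from clean blocks in one interval. On $\mathcal E$, each halves the reference gap of the champion. This gap is at most $2\log T$, and it must be at least $28u_J$ for such a replacement to occur. So the run has length $O(\log T)$.

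There are at most $JS$ crossing blocks. Let $n_{\rm d}$ be the number of tests launched in dirty blocks. The number of maximal runs is then at most $S+JS+n_{\rm d}$, and so

$$\kappa\le C(S+n_{\rm d})\log^2T.$$

If $\kappa\le S$, then $U(\kappa)\le U(S)$. Otherwise, multiply the last display by $U(\kappa)/\kappa$ and use that $U(n)/n$ is decreasing. In both cases,

$$U(\kappa)\le C\log^2T\Big(U(S)+\sum_{I\text{ dirty}}\mathbf 1\{\text{a test is launched in }I\}\frac{U(\kappa_I)}{\kappa_I}\Big).$$

By the choice of $\pi_j$, the term for a dirty level-$j$ block $I$ has expectation at most $b_j<\sum_{t\in I}\zeta_t$. Summing over blocks and levels gives

$$\mathbb E\,U(\kappa)\le C\big(U(S)+Z\big)\log^3T. \tag{16}$$

*Step 2: The cost of the tests.* There are at most $T/m_j$ blocks at level $j$, and $\pi_j$ is non-decreasing. By Lemma 2(a) and (15),

$$\mathbb E\sum_{\rm tests}W\le2\sum_j\mathbb E\big[Tu_j\pi_j(\kappa)\big]+O(1)\le4J\Lambda^3\,\mathbb E\,U(\kappa)+O(1).$$

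*Step 3: The regret of the champion.* We have

$$\sum_tG_t(x_{{\rm c},t})\le\tfrac32\sum_tG_{t^\circ}(x_{{\rm c},t})+Z.$$

Rounds with $G_{t^\circ}(x_{{\rm c},t})<100u_J$ contribute $O(\sqrt T)$. Give every other round the *type* $j$, where $j$ is the smallest index with $G_{t^\circ}(x_{{\rm c},t})\ge100u_j$. In a round of type $j$, this gap is at most $Cu_j\log T$. It therefore suffices to bound $\mathbb E[u_jT_j]$, where $T_j$ is the number of rounds of type $j$.

A level-$j$ block contributes at most $Jb_j$ to $u_jT_j$. We distinguish three cases.

- The crossing blocks, the blocks within which the champion changes, and the remainder number at most $2\max\{S,\kappa\}$. Their total contribution is also at most $Tu_j$. By (15), it is at most $4J\Lambda^3(U(S)+U(\kappa))$.
- The dirty blocks contribute at most $JZ$.
- Any other block with a round of type $j$ is clean, and its champion has reference gap at least $100u_j$ at the start. Call a block with these two properties *promising*.

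Whether a block is promising is determined before its launch coin is tossed. Also, $b_j/\pi_j(n)\le b_j+U(n)/n$. Hence

$$\mathbb E\sum_{I\text{ promising}}b_j\le\mathbb E\sum_{I\text{ promising and tested}}\Big(b_j+\frac{U(\kappa_I)}{\kappa_I}\Big).$$

On $\mathcal E$, Lemma 2(b) shows that a replacement occurs in each promising block that is tested. So the values $\kappa_I$ in the last sum are distinct, and the sum is at most

$$\min\{Tu_j,\kappa b_j\}+\sum_{n\le\kappa}\frac{U(n)}n\le(2\Lambda^3+1+\log T)\,U(\kappa).$$

Sum over $j$, and substitute Steps 2 and 3 into (11). By (16), the result is at most $\Lambda^3(\log T)^C(U(S)+Z)$. $\blacksquare$

We now return to the random model. By (F3), restricting the maxima to $X$ changes $R_T$ by at most $C(1+\|g\|_{C^{\nu_0}})$. By Cauchy–Schwarz, the exceptional event of Lemma 1 contributes $O(1)$ to $\mathbb E[R_T]$. Thus, for any partition into at most $S$ intervals, which may depend on $g$ and $(h_t)$,

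$$\mathbb E[R_T]=O^*\big(U(S)+\mathbb EZ\big). \tag{17}$$

### B.4 Bounding the Relative Drift

Write $\varphi=h_t-h_{t^\circ}$. For either adversary, $|G_t-G_{t^\circ}|\le2\|\varphi\|_\infty$, and so

$$\zeta_t\le2\|\varphi\|_\infty\le2\|\varphi\|_k. \tag{18}$$

Blind drift admits better bounds. Put $\alpha_\nu=\frac{4\nu-2}{2\nu+1}$.

**Lemma 4.** *Let $\rho>0$, and let $h_t$ and $h_{t^\circ}$ be deterministic, with RKHS norm at most $B$. Then $\mathbb E\zeta_t\le4\|\varphi\|_k^2/\rho$. If $\nu>1$, then also $\mathbb E\zeta_t\le C\|\varphi\|_\infty^{\alpha_\nu}/\rho$.*

*Proof. Step 1: A second difference.* Write $f=f_{t^\circ}$ and $G=G_{t^\circ}$, and let $x^\circ$ maximize $f$ on $X$. Put

$$\omega_\pm=\max_X(f\pm2\varphi)-\max_Xf\mp2\varphi(x^\circ)\ge0,\qquad\omega=\omega_++\omega_-.$$

For every $x\in X$, we have $\pm2(\varphi(x)-\varphi(x^\circ))\le G(x)+\omega_\pm$. Hence

$$|\varphi(x)-\varphi(x^\circ)|\le\tfrac12\big(G(x)+\omega\big).$$

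It follows that

$$0\le G_t(x^\circ)=\max_x\big[\varphi(x)-\varphi(x^\circ)-G(x)\big]\le\omega/2.$$

Since $G_t(x)-G(x)=G_t(x^\circ)+\varphi(x^\circ)-\varphi(x)$, we obtain $\zeta_t\le\omega$.

Define $\Psi(v)=\mathbb E\max_X(v+\rho g)$ for $v\in\mathbb R^X$. The kernel matrix $\mathbf K$ of $X$ is non-singular, so $\Psi$ is smooth. Let $H_v$ be its Hessian at $v$, viewed as a bilinear form. Then

$$\mathbb E\zeta_t\le\Psi(h_{t^\circ}+2\varphi)+\Psi(h_{t^\circ}-2\varphi)-2\Psi(h_{t^\circ})\le4\sup_vH_v(\varphi,\varphi). \tag{19}$$

*Step 2: Two properties of the Hessian.* Let $x^*$ be the almost surely unique maximizer of $v+\rho g$ on $X$. Then $\partial\Psi/\partial v(x)=\mathbb P(x^*=x)$. This probability is non-increasing in $v(y)$ for $y\ne x$, and is unchanged when a constant is added to $v$. So the Hessian has non-positive off-diagonal entries and zero row sums. Equivalently, there are weights $\mu_{xy}\ge0$ with

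$$H_v(\phi,\psi)=\sum_{\{x,y\}\subset X}\mu_{xy}\big(\phi(x)-\phi(y)\big)\big(\psi(x)-\psi(y)\big). \tag{20}$$

Differentiating the Gaussian density in the direction $\psi$ gives

$$H_v(\phi,\psi)=\rho^{-1}\,\mathbb E\big[\phi(x^*)\,\psi^\top\mathbf K^{-1}g\big].$$

The centered variable $\psi^\top\mathbf K^{-1}g$ has variance $\psi^\top\mathbf K^{-1}\psi\le\|\psi\|_k^2$. Therefore

$$H_v(\phi,\psi)\le\|\phi\|_\infty\|\psi\|_k/\rho. \tag{21}$$

Taking $\phi=\psi=\varphi$ and using (19) proves the first claim.

*Step 3: Slicing.* Let $\nu>1$. For $b\in[0,1]$, put

$$M_i(b)=\max\{|\nabla\varphi(x)|:x\in D,\ x_i=b\}.$$

For a pair $\{x,y\}$, let $i$ be a coordinate in which the two points differ most, and suppose that $x_i<y_i$. Integrating along the segment from $x$ to $y$ and applying Cauchy–Schwarz gives

$$\big(\varphi(x)-\varphi(y)\big)^2\le d\,(y_i-x_i)\int_0^1\mathbf 1\{x_i<b\le y_i\}\,M_i(b)^2\,db.$$

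Take $\phi(x)=\mathbf 1\{x_i\ge b\}$ and $\psi(x)=x_i$ in (20) and (21). This shows that

$$\sum_{x_i<b\le y_i}\mu_{xy}(y_i-x_i)\le C/\rho\qquad\text{for every }i\text{ and }b.$$

Combining the last two displays with (20) yields

$$H_v(\varphi,\varphi)\le\frac C\rho\sum_{i=1}^d\int_0^1M_i(b)^2\,db.$$

Let $a=\|\varphi\|_\infty\le2B$, which we may assume is positive. By (F2), on each $Q\in\mathcal Q_w$ we have $|\nabla\varphi|\le Ca/w+w^{\nu-1}e_Q(\varphi)$. Each cube affects $M_i$ only on an interval of length $w$. So (7) gives

$$\int_0^1M_i(b)^2\,db\le C\big(a^2w^{-2}+w^{2\nu-1}\big).$$

Choosing a dyadic $w$ of order $a^{2/(2\nu+1)}$ bounds this by $Ca^{\alpha_\nu}$. Now apply (19). $\blacksquare$

## C Tools for Proving the Lower Bounds

### C.1 Stationary Setting

In this appendix, gaps are measured from the maximum over $D$. The first lemma is a two-point argument in which information can only be obtained by incurring regret, as in Shamir (2013) and Scarlett (2018).

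**Lemma 5.** *Let $u=\tau^{-1/2}$, and let the functions $f_\pm$ have gaps $G_\pm$. Suppose that, pointwise,*

$$G_++G_-\ge c_1u,\qquad(f_+-f_-)^2\le C_1u(G_++u).$$

*Then the expected $\tau$-round regrets $R_\pm$ of any algorithm on $f_\pm$ satisfy $R_++R_-\ge c\sqrt\tau$, where $c$ depends only on $(c_1,C_1,\sigma)$.*

*Proof.* We may assume that $R_+\le\sqrt\tau$. Let $\mathbb P_\pm$ be the laws of the history. By the chain rule,

$${\rm KL}(\mathbb P_+\|\mathbb P_-)\le\frac{C_1u(R_++\tau u)}{2\sigma^2}\le\frac{C_1}{\sigma^2}.$$

On every history, the two regrets sum to at least $c_1\sqrt\tau$. The Bretagnolle–Huber inequality now gives

$$R_++R_-\ge c_1\sqrt\tau\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge\tfrac12c_1e^{-C_1/\sigma^2}\sqrt\tau.\qquad\blacksquare$$

An *instance* is a rule for drawing a function $h$ with $\|h\|_k\le B$, given side information that includes $g$. It is *blind* if the rule ignores the side information. It *forces regret $r$* if every algorithm, even one that knows the side information, has expected regret at least $r$ over $\tau$ rounds on $h+\rho g$. Its *$\dagger$-diameter* is the supremum of $\|h-h'\|_\dagger$ over two draws with the same side information.

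**Lemma 6 (Two Tied Peaks).** *For $\rho\in[0,1]$ and $\tau\ge1$, some instance of RKHS diameter at most $\frac12\tau^{-1/2}$ forces regret $c\sqrt\tau$.*

*Proof.* Fix a smooth $\psi:D\to[0,1]$ that is zero on $\{x_1\le1/3\}$ and one on $\{x_1\ge2/3\}$. Fix a small constant $\delta\le1/20$. By (F3), the event

$$\|g-(x_1-\tfrac12)^2\|_\infty\le\delta$$

has positive probability. Off this event, take $h=0$.

On the event, the maxima $M_0$ and $M_1$ of $g$ over the two sets above are both within $\delta$ of $1/4$. Put $v=(M_0-M_1)\psi$. Then $g+v$ has maximum $M_0$ on both sets. Elsewhere it is at most $\frac1{36}+3\delta<M_0$. So $f_0=\rho(g+v)$ has one maximizer with $\psi=0$ and another with $\psi=1$.

Let $u=\tau^{-1/2}$, and take $h=\rho v\pm\delta u\psi$ with a uniform sign. The norm and diameter bounds hold for small $\delta$. For $f_\pm=f_0\pm\delta u\psi$, we have $\max f_+\ge\max f_0+\delta u$ and $\max f_-\ge\max f_0$. Hence $G_++G_-\ge\delta u$. Also, $(f_+-f_-)^2\le u^2$. Apply Lemma 5. $\blacksquare$

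**Lemma 7 (A Plateau).** *For $\rho\in[0,1]$ and $1\le\tau\le T$, some instance of $\ell_\infty$-diameter at most $\eta(\tau)/2$ forces regret $\Omega^*(\tau\eta(\tau))$.*

*Proof.* Write $\eta=\eta(\tau)$, and note that $\tau^{-1/2}\le\eta\le\sqrt{K/\tau}$. If $\rho>1/\Lambda$, then $K\le\Lambda^C$ and Lemma 6 suffices. So assume that $\rho\le1/\Lambda$.

*Step 1: Frequency bands.* The spectral density of $k$ at frequency $\xi$ is of order $(1+|\xi|^2)^{-s}$. Restrict it to the ball $|\xi|<1$ and to the shells $2^{j-1}\le|\xi|<2^j$ for $j\ge1$. This represents $g$ as a sum $\sum_{j\ge0}g_j$ of independent smooth stationary processes, with

$${\rm Var}\big(\partial^\beta g_j(x)\big)\le C_\beta\,4^{j(|\beta|-\nu)}.$$

Dudley's entropy bound then gives $\mathbb E\|\partial^\beta g_j\|_\infty\le C_\beta\sqrt{j+1}\,2^{j(|\beta|-\nu)}$. Put $a_j=C(j+1)^22^{-j\nu}$ with $C$ large. By Markov's inequality and a union bound, with probability at least $1/2$,

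$$\|\partial^\beta g_j\|_\infty\le a_j2^{j|\beta|}\qquad\text{for all }j\ge0\text{ and }|\beta|\le\lceil s\rceil.$$

Off this event, take $h=0$. We include $(g_j)$ in the side information. An informed adversary can draw it from its conditional law given $g$.

*Step 2: Flattening.* Put $\bar\rho=\rho\log^4T\le1$. In turn, let $w$, $r$ and $R$ be the largest dyadic numbers with

$$w^\nu\le\eta/\Lambda,\qquad\bar\rho\,r^\nu\le w^\nu,\qquad\bar\rho\,(R/r)^{d/2}\le1.$$

Then $w\le r\le R$, and $r=2^{-n}$ with $n=O(\log T)$. Let $\chi_j=\chi_Q$ for the cube $Q=[0,\max\{R,2^{-j}\}]^d$. Define

$$h_0=\rho\sum_{j=0}^n\chi_j\,(a_j-g_j).$$

By (5), the $j$-th summand has RKHS norm at most

$$Ca_j2^{js}\max\{R,2^{-j}\}^{d/2}\le C(j+1)^2(R/r)^{d/2}.$$

Hence $\|h_0\|_k\le C/\log T\le B/2$. Moreover,

$$f_0:=h_0+\rho g=\rho\sum_{j\le n}\big[(1-\chi_j)g_j+\chi_ja_j\big]+\rho\sum_{j>n}g_j.$$

Each bracket is at most $a_j$ on $D$, and equals $a_j$ on $[0,R]^d$. So on $[0,R]^d$,

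$$\max_Df_0-f_0\le2\rho\sum_{j>n}a_j\le Cw^\nu/\log^2T. \tag{22}$$

*Step 3: Hiding a bump.* We apply the hidden-bump argument of Scarlett et al. (2017) on this plateau. Let $Q_1,\dots,Q_M$ be the largest color class among the cubes of $\mathcal Q_w$ in $[0,R]^d$. By the choice of $r$ and $R$,

$$M\ge c\min\{w^{-d},\bar\rho^{\,-2-d/\nu}\}\ge\max\{2,N(\eta)/\Lambda\}.$$

Take $h=h_0+a\chi_{Q_i}$, where $i$ is uniform and $a=cw^\nu$. By (6), a small $c$ ensures $\|h\|_k\le B$. The $\ell_\infty$-diameter is $a\le\eta/2$. By (22), every point outside the support of $\chi_{Q_i}$ has gap at least $a/2$.

Let $n_i$ count the queries in that support. Let $\mathbb E_i$ and $\mathbb E_0$ refer to the functions $f_0+a\chi_{Q_i}$ and $f_0$. The chain rule and Pinsker's inequality give

$$\mathbb E_in_i\le\mathbb E_0n_i+\frac{\tau a}{2\sigma}\sqrt{\mathbb E_0n_i}.$$

By (4), $\tau a^2\le N(\eta)/\Lambda^2\le M/\Lambda$. Since $\sum_in_i\le\tau$, Jensen's inequality yields

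$$\frac1M\sum_i\mathbb E_in_i\le\frac\tau M+\frac\tau{2\sigma}\sqrt{\frac{\tau a^2}M}\le\frac{3\tau}4.$$

So the conditional expected regret is at least $\tau a/8=\Omega^*(\tau\eta)$. $\blacksquare$

**Lemma 8 (Ripples).** *Let $\rho>0$ be fixed, $\nu>2$ and $\tau\ge1$. There are two blind instances that force regret $c\sqrt\tau$. The first has RKHS diameter at most $C\tau^{-1/4}$, and the second has $\ell_\infty$-diameter at most $C\tau^{-1/(2\alpha_\nu)}$.*

*Proof. Step 1: The construction.* Let $\theta=\delta\tau^{-1/4}$ for a small constant $\delta\le1$. Take $w=1$ for the first instance and $w=\tau^{-1/(4\nu-2)}$ for the second. In both cases, $\theta\le w$. Choose $\phi\in\{\sin,\cos\}$ uniformly, and put

$$\psi(x)=\theta w\,\phi(x_1/w)\prod_{i\ge2}\chi(x_i/w),\qquad h=\varsigma\psi+V.$$

Here $\varsigma$ is a uniform sign, $V$ is a constant drawn uniformly from $[-2\theta w,2\theta w]$, and all choices are independent.

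The support of $\psi$ in $D$ has volume $O(w^{d-1})$. So (5) gives

$$\|h\|_k\le C\theta w^{1/2-\nu}\le C\delta\le B.$$

Also, $\|h\|_\infty\le3\theta w$. For the second instance, $\theta w=\delta\tau^{-1/(2\alpha_\nu)}$. This proves both diameter bounds.

*Step 2: The location of the peak.* Let $g_\star(x)=-(x_1-\frac12)^2-\sum_{i\ge2}x_i$. By (F3), with positive probability, all derivatives of $g-g_\star$ of order at most two are bounded by $1/4$. Condition on such a $g$.

Then $\partial_ig\le-1/2$ for $i\ge2$, and $-3\le\partial_1^2g\le-1$. The maximizer is therefore $x^*=(x_1^*,0,\dots,0)$ with $x_1^*\in[\frac14,\frac34]$. The gap $G$ of $\rho g$ satisfies

$$G(x)\ge\tfrac\rho2\,|x-x^*|^2.$$

With probability at least $1/2$ over $\phi$, we have $|\partial_1\psi(x^*)|\ge\theta/2$. Condition on such a $\phi$.

*Step 3: Hiding the sign.* Write $h=\varsigma\tilde\psi+V'$, where $\tilde\psi=\psi-\psi(x^*)$ and $V'=V+\varsigma\psi(x^*)$. Since $|\psi(x^*)|\le\theta w$, the variable $V'$ has density $1/(4\theta w)$ on $[-\theta w,\theta w]$ for either sign. So $V'$ falls in this range with probability $1/2$, and given any such value, $\varsigma$ is still uniform. It remains to check Lemma 5 for

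$$f_\pm=\rho g+V'\pm\tilde\psi.$$

Along the edge through $x^*$, each of $f_\pm$ has slope at least $\theta/2$ in absolute value at $x^*$. Its second derivative along the edge is at most $3+\theta/w\le4$ in absolute value. Moving a distance $\theta/8$ in the favorable direction thus gains at least $\theta^2/32$. Hence

$$G_\pm\ge G\mp\tilde\psi+\theta^2/32,$$

and in particular $G_++G_-\ge\theta^2/16$.

Since $|\nabla\psi|\le C\theta$, we have $\tilde\psi^2\le C\theta^2G$. This gives $|\tilde\psi|\le G/2+C\theta^2$, and so $G\le2G_++C\theta^2$. Therefore

$$(f_+-f_-)^2=4\tilde\psi^2\le C\theta^2(G_++\theta^2).$$

As $\theta^2=\delta^2\tau^{-1/2}$, Lemma 5 applies. $\blacksquare$

### C.2 Non-Stationary Setting

We use the block construction of Besbes et al. (2014) and Cai and Scarlett (2025). Given $S\in\{1,\dots,T\}$, put $\tau=\lfloor T/S\rfloor$, so that $T/(2S)\le\tau\le T/S$. Take an instance that forces regret $r$ over $\tau$ rounds. Draw $S$ functions from it, independently given the side information. Use each for $\tau$ rounds, and keep the last one until round $T$.

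Given the side information, data from earlier blocks are independent of the current draw. They act only as internal randomness for the algorithm, so

$$\mathbb E[R_T]\ge Sr. \tag{23}$$

The sequence changes at most $S-1$ times, and its variation is at most $S-1$ times the diameter. If the instance is blind, so is the resulting adversary.

## D Proofs of Main Results

### D.1 Proof of Theorem 1 (At Most $L-1$ Changes)

For the upper bounds, partition the horizon at the changes. Then $Z=0$, and (17) gives regret $O^*(U(L))$ against either adversary. For fixed $\rho>0$, this is $O^*(\sqrt{LT})$.

For the lower bounds, apply (23) with $S=L$. Lemma 7 gives $\Omega^*(L\tau\eta(\tau))=\Omega^*(U(L))$, which proves (i). Either instance of Lemma 8 gives $cL\sqrt\tau=\Omega(\sqrt{LT})$, which proves (ii). $\blacksquare$

### D.2 Proof of Theorem 2 ($\ell_\infty$-Norm Variation)

We begin with two observations that apply to either norm.

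First, fix $S$, and start a new interval whenever the variation accumulated in the current one would exceed $\Delta/S$. Each cut uses more than $\Delta/S$ of the budget. This gives a partition into at most $S$ intervals, depending only on $(h_t)$, with

$$\|h_t-h_{t^\circ}\|_\dagger\le\Delta/S\qquad\text{for all }t. \tag{24}$$

Second, for $\alpha>0$, define

$$S_\alpha=T(\Delta/T)^{\frac{2\alpha}{2\alpha+1}}\le T,\qquad V_\alpha=\sqrt T+T(\Delta/T)^{\frac{\alpha}{2\alpha+1}}.$$

When $\rho>0$ is fixed, the following two implications hold.

- **(U)** Suppose that (24) implies $\mathbb E\zeta_t\le C(\Delta/S)^\alpha$. Then (17) gives regret $O^*(\sqrt{ST}+T(\Delta/S)^\alpha)$. At $S=\lceil S_\alpha\rceil$, this is $O^*(V_\alpha)$.

- **(L)** Suppose that for every $\tau$, some instance of $\dagger$-diameter at most $C\tau^{-1/(2\alpha)}$ forces regret $c\sqrt\tau$. Take $S=\max\{1,\lfloor c'S_\alpha\rfloor\}$ in Appendix C.2. The variation is zero if $S=1$. Otherwise it is at most $CT(S/T)^{(2\alpha+1)/(2\alpha)}$, which is at most $\Delta$ for small $c'$. By (23), the regret is $\Omega(\sqrt{ST})=\Omega(V_\alpha)$.

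**Part (i).** Here $\rho\in[0,1]$ is arbitrary. Let

$$\epsilon=\min\big\{(K\Delta/T)^{1/3},\,(\Delta/T)^{\frac{\nu}{3\nu+d}}\big\}\le1,\qquad S_*=\Delta/\epsilon.$$

The claimed rate is $U(1)+T\epsilon$. Checking the two cases of the minimum gives $N(\epsilon)=T\epsilon^3/\Delta$. Hence $S_*=T\epsilon^2/N(\epsilon)\le T$. By (4), $\eta(T/S_*)=\epsilon$, and so $U(S_*)=T\epsilon$.

For the upper bound, take $S=\lceil S_*\rceil$. Then $U(S)\le U(1)+2T\epsilon$. By (18) and (24), $Z\le2T\epsilon$. Now apply (17).

For the lower bound, use Lemma 7 in Appendix C.2 with $S=\max\{1,\lfloor S_*\rfloor\}$. The variation is zero if $S=1$. Otherwise, since $\eta(\tau)\le2\eta(T/S)$, it is at most

$$S\,\eta(T/S)\le S_*\epsilon=\Delta.$$

By (23), the regret is $\Omega^*(U(S))$. Finally, $U(S)\ge\max\{U(1),T\epsilon/2\}$.

**Part (ii).** Condition on the sequence $(h_t)$, which is independent of $g$. The second bound of Lemma 4 gives (U) with $\alpha=\alpha_\nu$. The second instance of Lemma 8 gives (L) with the same $\alpha$. The result follows because

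$$\frac{\alpha_\nu}{2\alpha_\nu+1}=\frac{4\nu-2}{10\nu-3}.\qquad\blacksquare$$

### D.3 Proof of Theorem 3 (RKHS Norm Variation)

We apply (U) and (L) with $\dagger=k$.

**Part (i).** Inequality (18) gives (U) with $\alpha=1$, and Lemma 6 gives (L) with $\alpha=1$. The resulting rate is $V_1=\sqrt T+\Delta^{1/3}T^{2/3}$.

**Part (ii).** Condition on $(h_t)$ as before. The first bound of Lemma 4 gives (U) with $\alpha=2$ for every $\nu>0$. For $\nu>2$, the first instance of Lemma 8 gives (L) with $\alpha=2$. The resulting rate is $V_2=\sqrt T+\Delta^{2/5}T^{3/5}$. $\blacksquare$
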